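# Boosting with Symmetric Functions at the Optimal Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a Boosting algorithm which calls a weak learner of advantage $\gamma$ exactly $T$ times, discards at most an $\varepsilon$ fraction of the hypotheses, and outputs a symmetric function of the others. On $m$ examples, and for all thresholds $|\theta|\le2\gamma$ at once, the fraction of margins at most $\theta$ does not exceed
$$\Big[\,C_\varepsilon\, e^{-(1-\varepsilon)T I(\theta)}-\frac{T}{m+T}\,\Big]_+ ,$$
where $I$ is the binomial rate function. A lower bound of the same form holds for all weighted votes. As a consequence, when $\gamma\to0$ and $\gamma^2m\to\infty$, fitting the sample with a symmetric function takes $(1+o(1))\ln(\gamma^2m)/(2\gamma^2)$ calls. The classical guarantees have $\ln m$ in place of $\ln(\gamma^2m)$.

## 1 Introduction and Motivations

Boosting turns hypotheses of error $1/2-\gamma$ into an accurate classifier [Sch90, FS97]. Its cost is usually measured by the number $T$ of calls to the weak learner, and its quality by the distribution of the margins on the $m$ training examples [SFBL98].

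Nock and Lefaucheur [NL02] proposed to combine the hypotheses with a symmetric function, which only sees how many of them output 1. Their Theorem 1 bounds the margin distribution of their algorithm, SFBOOST. Its explicit form, their inequality (8), reads $\exp(-(T+1)I_0(\theta))$ at margin $\theta(T+1)$. For small $\gamma$, $I_0(\theta)\approx2\gamma(\gamma-\theta)$. Such a bound certifies that no example is misclassified once it falls below $1/m$, that is, after about $\ln m/(2\gamma^2)$ calls.

Sharper results are known for votes. Boost-by-majority and drifting games give a binomial tail for a threshold chosen in advance [Fre95, Sch01]. Luo and Schapire [LS14] treat all thresholds at once with an unweighted vote. AdaBoost$^*_\nu$ [RW05] and TotalBoost [WLR06] reach minimal margin $2\gamma-\nu$ in $O(\ln m/\nu^2)$ calls. All of these guarantees retain the factor $\ln m$, which is necessary up to a constant when $T\le\sqrt m$ [KY15].

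The closest work is that of Grønlund, Larsen and Mathiasen [GLM19]. They show that $\Theta(\ln(\nu^2m)/\nu^2)$ *voters* are necessary and sufficient for a gap $\nu$. However, their algorithm first makes $\Theta(\ln m/\nu^2)$ *calls*, and then sparsifies the vote. To our knowledge, it was not known whether the number of calls can be reduced as well. Fewer calls are possible if one gives up both margins and symmetric functions: unrestricted combining rules fit the sample with $O(\ln m/\gamma)$ calls [AGHM23].

This paper proves two results.

* Theorem 1 improves the margin bound of [NL02]. Up to a factor $1-\varepsilon$, the exponent $I_0$ becomes the full rate $I(\theta)\approx(2\gamma-\theta)^2/2$, of which $I_0$ is the tangent at 0. More importantly, a term of order $T/m$ is *subtracted*, so the bound vanishes when the exponential reaches about $T/m$ rather than $1/m$. A gap $\nu$ then costs $O(\ln(2+\nu^2m)/\nu^2)$ calls. This saves an unbounded factor over [RW05, WLR06, GLM19] when $m=\nu^{-2-o(1)}$, and a factor $\Theta(\ln m)$ when $m=\Theta(\nu^{-2})$. For $m=\gamma^{-a}$ with $a>2$, the classical $\ln m/(2\gamma^2)$ is multiplied by $(a-2)/a+o(1)$.
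* Theorem 2 shows that both the exponent and the subtracted term are optimal, up to $\varepsilon$ and constants. The number of calls is thus determined with its leading constant.

Section 2 describes the algorithm, SFPRUNE. Section 3 analyzes it, and Section 4 states the limits of the results.

## 2 From SFBOOST to SFPRUNE

Let $LS=\{(x_i,y_i)\}_{i\le m}$ with $y_i\in\{-1,+1\}$, and let $\mathbf{Pr}_{LS}$ denote the uniform distribution on it. Given a distribution $D_t$ on $LS$, *Weak_learn* returns a hypothesis $h_t$ with values in $\{0,1\}$. Put $g_t(i)=y_i(2h_t(x_i)-1)$ and $\rho=2\gamma$. Our only assumption is that $h_t$ has error at most $1/2-\gamma$ on $D_t$:
$$\rho_t:=\langle D_t,g_t\rangle\ge\rho .$$

For a nonnegative vector $\alpha$, we write $|\alpha|$ for the sum of its entries. The vote with weights $\alpha$ has margins $\mu_\alpha(i)=\sum_t\alpha_tg_t(i)/|\alpha|$.

A symmetric function of the hypotheses indexed by $A\subseteq\{1,\dots,T\}$ has the form $H(x)=\boldsymbol v[\sum_{t\in A}h_t(x)]$. The examples sharing a value of the sum form a *bucket*. For $\boldsymbol v[j]=2j/|A|-1$, the quantity $y_iH(x_i)$ is the margin $\mu_A(i)$ of the unweighted vote. The log-odds vector of [NL02] is treated in Corollary 2. Finally, let
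$$I(\theta)=\frac{1+\theta}2\ln\frac{1+\theta}{1+\rho}+\frac{1-\theta}2\ln\frac{1-\theta}{1-\rho}\ \ge\ \frac{(\rho-\theta)^2}2 .$$

**Why the Algorithm Has to Change.** Inequality (8) of [NL02] assumes an advantage on auxiliary distributions, which are not those given to the weak learner. The usual assumption does not suffice for SFBOOST, as the following example shows.

In a bucket with $n^+$ positive and $n^-$ negative examples, SFBOOST gives each class a total weight proportional to $\sqrt{n^+n^-}$. Take four groups of four examples: $P$ and $P'$ contain three positives each, and $Q$ and $Q'$ contain one each. Let $h_1$ be the indicator of $P$, which has advantage $1/8$. Then alternate the indicators of $Q\cup P'$ and of $P\cup Q'$.

Before each of these rounds, one bucket holds three groups and another holds one. The new hypothesis is constant on the small bucket. On the large bucket, its true and false positive rates differ by $\frac45-\frac47=\frac37-\frac15=\frac8{35}$. Its advantage is therefore
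$$\frac4{35}\cdot\frac{\sqrt{35}}{\sqrt{35}+\sqrt3}>\frac1{12}.$$
No group is ever split, so the training error stays at least $1/4$.

**The New Weights.** We may assume $T\le m$. Otherwise, replace each example by $\lceil T/m\rceil$ copies, which gives between $T$ and $m+T$ examples.

The algorithm uses an absolute constant $K\ge1$, given by Lemma 1. It also uses constants $\tau\le1/4$ and $B\ge1$, which depend only on $\varepsilon$ and are fixed in the proof of Theorem 1. Set
$$\eta=\frac\tau7,\quad \delta=\Big(\frac{\eta}{320K^2}\Big)^2,\quad L=\ln\frac{em}T,\quad J=\lceil B\sqrt L\,\rceil,\quad N=\frac{\delta T}{J^4},\quad \kappa=\frac1{\eta T}. \tag{1}$$
The number $N>0$ need not be an integer.

Let $b_j=j/\sqrt T$ and $b^*=\max\{1,2\rho/(1-\rho^2)\}$. A *level* is an integer $0\le j\le J$ with $b_j\le b^*$. Note that 0 and 1 are always levels. If $\gamma\le1/5$, then $b^*=1$ and the algorithm does not need to know $\gamma$.

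A *row* is a pair $r=(i,j)$ of an example and a level. Its initial weight is $\pi(r)=1/(m(j+1)(j+2))$, so that $|\pi|\le1$. Round $t$ produces the multipliers
$$M_t(i,j)=1-b_j\,(g_t(i)-\rho_t).$$
They are positive because $b^*(1-\rho)<1$. For $\alpha\in[0,1]^t$, define
$$W_\alpha(r)=\pi(r)\,e^{\kappa(t-|\alpha|)}\prod_{s\le t}M_s(r)^{\alpha_s}.$$
These are multiplicative weights in which a round may be discarded, wholly or in part, at price $\kappa$. For a positive vector $\xi$ indexed by the rows, let
$$F_t(\xi)=\min_{\alpha\in[0,1]^t}\langle\xi,W_\alpha\rangle,\qquad u_t(\xi)(r)=\frac{\xi(r)W_\alpha(r)}{F_t(\xi)}\quad\text{for a minimizing }\alpha,$$
$$Z_t=\int F_t(\xi)^Ne^{-|\xi|}\,d\xi,\qquad \psi_t(\xi)=F_t(\xi)^Ne^{-|\xi|}/Z_t .$$
The integral is over the positive orthant, and it is finite because $F_t(\xi)=O(|\xi|)$. We show below that $u_t$ does not depend on the choice of minimizer.

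> **Algorithm 1: SFPRUNE$(LS,T,\varepsilon)$**
>
> 1. For $t=1,\dots,T$:
>    * let $p_t=\int u_{t-1}(\xi)\,\psi_{t-1}(\xi)\,d\xi$;
>    * let $D_t(i)$ be proportional to $\sum_jb_j\,p_t(i,j)$;
>    * let $h_t=$ *Weak_learn*$(LS,D_t)$.
> 2. Choose $\alpha\in[0,1]^T$ with $|W_\alpha|\le e^6$ and $\max_rW_\alpha(r)\le e^6/N$ (Lemma 3).
> 3. Round $w=\mathbf 1-\alpha$ to $z\in\{0,1\}^T$ by Lemma 4, with $a_t=(\rho\mathbf 1-g_t)/2$ and $s=\tau T$.
>
> **Output:** $A=\{t:z_t=0\}$ and $H(x)=\frac2{|A|}\sum_{t\in A}h_t(x)-1$.

Several ingredients are borrowed. Re-optimizing all past coefficients is totally corrective Boosting [WLR06]. The mixture of learning rates $b_j$ follows Squint [KvE15]. The integral $Z_t$ is related to Cover's universal portfolios [Cov91] and to the Wills functional [Vit96], and querying a mean is the idea behind center-of-gravity cuts [Grü60]. The use of discrepancy to round a vote comes from [GLM19]. What is new is the potential $Z_t$ and its analysis in Lemmas 1–3.

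## 3 Analysis of SFPRUNE

**SFPRUNE Averages over a Log-Concave Density.** Let $u$ range over the probability vectors on the rows, and put
$$Q_t(u)=\max_{\alpha\in[0,1]^t}\big(-\langle u,\ln W_\alpha\rangle\big),\qquad \Gamma_t(\xi,u)=\sum_ru(r)\ln\frac{u(r)}{\xi(r)}+Q_t(u).$$
The function $\Gamma_t$ is jointly convex.

The expression $\sum_ru(r)\ln(u(r)/\xi(r))-\langle u,\ln W_\alpha\rangle$ is convex in $u$ and affine in $\alpha$. For fixed $\alpha$, its minimum is $-\ln\langle\xi,W_\alpha\rangle$, attained only at $u\propto\xi W_\alpha$. By the minimax theorem, $\min_u\Gamma_t(\xi,u)=-\ln F_t(\xi)$, and any optimal $u$ and $\alpha$ form a saddle point. Hence $u_t(\xi)$ is the unique minimizer of $\Gamma_t(\xi,\cdot)$, and it is continuous in $\xi$. Negative entropy is 1-strongly convex for $\|\cdot\|_1$, so
$$\Gamma_t(\xi,u)\ge-\ln F_t(\xi)+\tfrac12\|u-u_t(\xi)\|_1^2 . \tag{2}$$

The map $u_t$ is not linear. Nevertheless, its linear functionals satisfy the moment comparison of log-concave variables, up to an additive term.

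**Lemma 1.** *There is an absolute constant $K\ge1$ with the following property. If $\beta>0$, $\|f\|_\infty\le\beta$, $\xi\sim\psi_t$ and $X=N\langle f,u_t(\xi)\rangle$, then*
$$(\mathbf EX^4)^{1/4}\le K\big(\mathbf E|X|+\beta\sqrt N\big).$$

*Proof.* By scaling, take $\beta=1$. Let $Y=X/\sqrt N$. For real $z$, define
$$q(\xi,z)=\frac1{Z_t}\exp\Big(-|\xi|-\min_u\Big[N\Gamma_t(\xi,u)+\tfrac12\big(z-\sqrt N\langle f,u\rangle\big)^2\Big]\Big).$$
Partial minimization preserves convexity, so $q$ is log-concave. We claim that
$$\psi_t(\xi)\,e^{-(z-Y)^2/2}\le q(\xi,z)\le\psi_t(\xi)\,e^{-(z-Y)^2/4}.$$
For the left inequality, take $u=u_t(\xi)$. For the right one, let $d=\sqrt N\langle f,u-u_t(\xi)\rangle$. By (2), the bracket exceeds $-N\ln F_t(\xi)$ by at least $d^2/2+(z-Y-d)^2/2\ge(z-Y)^2/4$.

It follows that the mass of $q$ lies between $\sqrt{2\pi}$ and $2\sqrt\pi$. After normalizing $q$,
$$\mathbf E_qz^4\ge\mathbf EY^4/\sqrt2,\qquad \mathbf E_q|z|\le\sqrt2\,(\mathbf E|Y|+\sqrt2).$$
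Borell's lemma [Bor74] states that, under any log-concave probability density, the $L^4$ norm of a linear form is at most an absolute constant times its $L^1$ norm. Applying it to the form $z$ proves the lemma. □

**The Potential Barely Grows.** Put $\beta=2J/\sqrt T$, $\sigma=\beta\sqrt N$ and $\omega=N\kappa$. By (1), $\sigma=2\sqrt\delta/J$ and $\omega=\delta/(\eta J^4)$. Therefore
$$\sigma\le1,\qquad \omega\le\frac{\sigma}{640K^2},\qquad \eta\omega=\frac NT,\qquad \frac{16K^4\sigma^4}{\eta^2}\le\frac NT. \tag{3}$$

**Lemma 2.** *For $1\le t\le T$, we have $Z_t\le(1+3N/T)\,Z_{t-1}$.*

*Proof.* Extending a minimizing $\alpha$ by $\alpha_t=0$ or by $\alpha_t=1$ gives
$$F_t(\xi)\le F_{t-1}(\xi)\,\min\{e^\kappa,\langle u_{t-1}(\xi),M_t\rangle\}.$$
Let $\xi\sim\psi_{t-1}$, $X=N\langle M_t-\mathbf1,u_{t-1}(\xi)\rangle$ and $X'=\min\{X,\omega\}$. Then $Z_t/Z_{t-1}\le\mathbf Ee^{X'}$.

By the definitions of $D_t$ and $\rho_t$,
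$$\mathbf EX=-N\sum_{i,j}b_j\,p_t(i,j)\,(g_t(i)-\rho_t)=0.$$
So, with $x=\mathbf E|X|$, the negative part of $X$ has expectation $x/2$. Since $\|M_t-\mathbf 1\|_\infty\le\beta$, Lemma 1 gives $(\mathbf EX^4)^{1/4}\le K(x+\sigma)$.

*Case $x\ge\sigma$.* Here $(\mathbf EX^2)^{1/2}\le2Kx$. By Cauchy–Schwarz,
$$x/2\le x/4+2Kx\,\mathbf{Pr}[X\le-x/4]^{1/2}.$$
Hence $X\le-\sigma/4$ with probability at least $1/(64K^2)$. By (3),
$$\mathbf Ee^{X'}\le e^\omega-\frac{1-e^{-\sigma/4}}{64K^2}\le1+2\omega-\frac{\sigma}{320K^2}\le1 .$$

*Case $x<\sigma$.* Here $\mathbf EX^4\le16K^4\sigma^4$. We have both $\mathbf EX'\le0$ and $\mathbf EX'\le\omega-x/2$. A convex combination of these gives $\mathbf EX'\le2\eta\omega-\eta x$. Since $X'\le1$ and $|X'|\le|X|$,
$$e^{X'}\le1+X'+X^2\le1+X'+\eta|X|+X^4/\eta^2 .$$
The terms in $x$ cancel in expectation, and (3) yields
$$\mathbf Ee^{X'}\le1+2\eta\omega+16K^4\sigma^4/\eta^2\le1+3N/T.\qquad\square$$

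**No Row Stays Heavy.** The usual analysis of Boosting bounds the sum of the weights, and then bounds each weight by that sum. Here each individual weight gains a further factor $N$. This is the source of the subtracted term in Theorem 1.

**Lemma 3.** *Some $\alpha\in[0,1]^T$ satisfies $|W_\alpha|\le e^6$ and $\max_rW_\alpha(r)\le e^6/N$. Every such $\alpha$ has $|\alpha|\ge(1-\tau)T$.*

*Proof.* We have $F_0(\xi)=\langle\xi,\pi\rangle\le2e^{\langle\xi,\pi\rangle/2-1}$ and $N\pi(r)\le T/m\le1$. Hence
$$Z_0\le(2/e)^N\prod_r(1-N\pi(r)/2)^{-1}\le(2/e)^Ne^{N|\pi|}\le2^N.$$
By Lemma 2, $\ln Z_T\le4N$.

Fix a probability vector $u$. Let the $\xi(r)$ be independent exponential variables with means $1+Nu(r)$. The relative entropy of this law with respect to $e^{-|\xi|}d\xi$ is
$$\sum_r\big(Nu(r)-\ln(1+Nu(r))\big)\le N.$$
Jensen's inequality then gives
$$4N\ge\ln Z_T\ge N\,\mathbf E\ln F_T(\xi)-N\ge-N\,\mathbf E\,\Gamma_T(\xi,u)-N.$$
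Euler's constant is less than 1, so $\mathbf E\ln\xi(r)\ge\ln(1+Nu(r))-1$. We obtain
$$Q_T(u)+R(u)\ge-6,\qquad\text{where } R(u)=\sum_ru(r)\ln\frac{u(r)}{1+Nu(r)} .$$

The function $R$ is convex, because $x\ln\frac x{1+Nx}$ has second derivative $1/(x(1+Nx)^2)$. By the minimax theorem, a single $\alpha$ satisfies
$$\langle u,\ln W_\alpha\rangle\le6+R(u)\quad\text{for all }u.$$
Taking $u=W_\alpha/|W_\alpha|$ gives $\ln|W_\alpha|\le6$. Taking $u$ concentrated on $r$ gives $W_\alpha(r)\le e^6/(1+N)$.

Finally, the rows of level 0 have total weight $\frac12e^{\kappa(T-|\alpha|)}\le e^6$. So $T-|\alpha|\le7/\kappa=\tau T$. □

**The Coefficients Can Be Rounded to 0 and 1.** For $x\in\mathbb R^m$, let $\|x\|_{(k)}$ be the average of the $k$ largest values $|x_i|$. This is a norm. Put $\Lambda(n)=\ln(e+m/n)$. The next lemma is a variant of Spencer's theorem [Spe85] which controls all these norms together, followed by the dyadic rounding of [LSV86].

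**Lemma 4.** *There is an absolute constant $K'$ with the following property. Let $a_1,\dots,a_T\in[-1,1]^m$, $s>0$, and $w\in[0,1]^T$ with $|w|\le s$. Then some $z\in\{0,1\}^T$ satisfies $|z|\le|w|$ and, for all $1\le k\le m$,*
$$\Big\|\sum_t(z_t-w_t)a_t\Big\|_{(k)}\le K'\,G_k(s),\qquad\text{where } G_k(s)=\sqrt{s\,\Lambda(\max\{k,s\})}.$$

*Proof.* We use two results on closed, origin-symmetric convex subsets of $\mathbb R^n$.

* The standard Gaussian measure of an intersection of such sets is at least the product of their measures [Roy14].
* There are absolute constants $c_0\in(0,1)$ and $C_0$ such that, if such a set $S$ has Gaussian measure at least $e^{-c_0n}$, then $C_0S$ contains a point of $\{-1,0,1\}^n$ with at least $c_0n$ nonzero entries [Gia97].

Note also that $G_k$ is increasing.

We first show that any $n$ of the vectors admit signs $\chi_t=\pm1$ with $\|\sum_t\chi_ta_t\|_{(k)}=O(G_k(n))$ for all $k$. For $x\in\mathbb R^n$, write $a(x)=\sum_tx_ta_t$. For a constant $\lambda\ge2$, let
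$$S_1=\big\{x:\|a(x)\|_\infty\le\lambda\sqrt{n\Lambda(n)}\big\},\qquad S_2=\Big\{x:\sum_ie^{a(x)_i^2/(4n)}\le3m\Big\}.$$
For Gaussian $x$, each $a(x)_i$ has variance at most $n$. Thus $S_1$ is an intersection of $m$ slabs, each of measure at least $1-2e^{1-\lambda^2/2}\min\{1/e,n/m\}$. Its measure is therefore at least $\exp(-4ne^{1-\lambda^2/2})$. By Markov's inequality, $S_2$ has measure at least $1-\sqrt2/3>1/2$. So $S_1\cap S_2$ has measure at least $e^{-c_0n}$ once $\lambda$ and $n$ exceed suitable absolute constants.

On $S_2$, Jensen's inequality gives $\|a(x)\|_{(k)}\le2\sqrt{n\ln(3m/k)}$. On $S_1\cap S_2$ we thus have $\|a(x)\|_{(k)}=O(G_k(n))$ for every $k$. Hence a fraction $c_0$ of the vectors can be signed at cost $O(G_k(n))$.

Repeat on the remaining vectors, and sign the last constantly many arbitrarily. Since
$$G_k\big((1-c_0)^ln\big)=O\big((1-c_0)^{l/2}\sqrt{l+1}\big)\,G_k(n),$$
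the costs sum to $O(G_k(n))$.

Now suppose that the entries of $w$ are multiples of $2^{-l}$, with $l\ge1$. At most $2^ls$ of them are odd multiples. Sign the corresponding vectors as above, and flip all signs if necessary so that $\sum_t\chi_t\le0$. Add $2^{-l}\chi_t$ to these entries. All entries become multiples of $2^{-l+1}$ in $[0,1]$, and $|w|$ does not increase. The error is $O(2^{-l}G_k(2^ls))=O(2^{-l/2}G_k(s))$.

Summing over $l$ proves the lemma for dyadic $w$. For general $w$, approximate from below by dyadic vectors and pass to a subsequence on which $z$ is constant. □

Only the discarded mass $\tau T$ is rounded. This is why the constant $K'$ does not affect the exponent below.

**SFPRUNE Is a Boosting Algorithm with a Faster Rate.** We can now prove the main result.

**Theorem 1.** *For every $\varepsilon\in(0,1/2]$, there is a constant $C$ such that the following holds for all $m,T\ge1$ and $0<\rho\le1-\varepsilon$. After $T$ calls, SFPRUNE returns a set $A$ with $|A|\ge(1-\varepsilon)T$ such that, for all $\theta\in[-\rho,\rho]$,*
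$$\mathbf{Pr}_{LS}[\mu_A(i)\le\theta]\ \le\ \Phi(\theta):=\Big[\,C\,e^{-(1-\varepsilon)TI(\theta)}-\frac T{m+T}\,\Big]_+ . \tag{4}$$

*Proof.* By the duplication of Section 2, it suffices to treat $T\le m$ and to prove (4) with $T/m$ in place of $T/(m+T)$. Put $\zeta=4K'\sqrt{\tau\ln(e/\tau)}$. Fix $\tau\le\min\{\varepsilon,1/4\}$ small enough that
$$\sqrt{\frac{1+\tau}{1-2\tau}}+\frac\zeta\varepsilon<\frac1{\sqrt{1-\varepsilon}} . \tag{5}$$
Lemmas 3 and 4 give $|A|\ge|\alpha|\ge(1-\tau)T$.

Let $\varphi(\theta)=\sqrt{TI(\min\{\theta,\rho\})}$. On $[-\rho,\rho]$, we have $1\le I''\le1/\varepsilon$ and $I(\rho)=I'(\rho)=0$. Thus $|I'(\theta)|\le(\rho-\theta)/\varepsilon$. Together with $I(\theta)\ge(\rho-\theta)^2/2$, this shows that $\varphi$ is $(\sqrt T/\varepsilon)$-Lipschitz on $[-\rho,\infty)$.

Fix $\theta$, and suppose that $k\ge1$ examples have $\mu_A(i)\le\theta$. Let
$$\ell=\ln\frac{em}{\max\{k,T\}}\in[1,L].$$
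We shall prove that
$$(1-\varepsilon)\,\varphi(\theta)^2\le\ell+O_\varepsilon(1). \tag{6}$$
This gives $k+T\le2\max\{k,T\}\le Cm\,e^{-(1-\varepsilon)TI(\theta)}$, which is the claim.

*Step 1: from $A$ back to $\alpha$.* Let
$$E(i)=|A|(\rho-\mu_A(i))-|\alpha|(\rho-\mu_\alpha(i)),$$
so that $E=-2\sum_t(z_t-w_t)a_t$. Put $k'=\lceil k/2\rceil$. Since $\max\{k',\tau T\}\ge\tau\max\{k,T\}$, we have
$$\Lambda(\max\{k',\tau T\})\le\ell+\ln(1/\tau)\le\ell\ln(e/\tau).$$
Lemma 4 gives $\|E\|_{(k')}\le\frac\zeta2\sqrt{T\ell}$. Fewer than $k/2$ of the values $|E(i)|$ exceed this bound. As $|A|\ge|\alpha|\ge T/2$ and $\theta\le\rho$, more than $k/2$ examples satisfy
$$\mu_\alpha(i)\le\theta':=\theta+\zeta\sqrt{\ell/T}.$$
If $\theta'\ge\rho$, then $\varphi(\theta)\le\zeta\sqrt\ell/\varepsilon$, and (6) follows from (5). Assume from now on that $\theta'<\rho$.

*Step 2: small margins make heavy rows.* Put $\theta_j=\rho-b_j(1-\rho^2)$, and let $j$ be the largest level with $\theta_j\ge\theta'$. Since $\rho_t\ge\rho$ and $g_t(i)=\pm1$,
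$$M_t(i,j)\ge1-b_j(g_t(i)-\rho)=\frac{1+\theta_jg_t(i)}{1+\rho\, g_t(i)} .$$
On $\{-1,1\}$, the logarithm of the right-hand side agrees with a nonincreasing affine function of $g_t(i)$. The value of that affine function at $\theta_j$ is $I(\theta_j)$. So every example with $\mu_\alpha(i)\le\theta_j$ has
$$W_\alpha(i,j)\ge\pi(i,j)\,e^{|\alpha|I(\theta_j)}\ge\frac{e^{(1-\tau)\varphi(\theta_j)^2}}{m(j+2)^2}.$$
By Step 1 and the two bounds of Lemma 3, the last quantity is at most $e^6/\max\{k/2,N\}$. Moreover,
$$\max\{k/2,N\}\ge\frac{\delta\max\{k,T\}}{16B^4\ell^2}.$$
This is clear if $k\ge T$. If $k<T$, it follows from $\ell=L$ and $J\le2B\sqrt L$. Taking logarithms,
$$(1-\tau)\varphi(\theta_j)^2\le\ell+2\ln\ell+2\ln(j+2)+4\ln B+5+\ln(16/\delta).$$
Since $\rho-\theta_j\ge\varepsilon j/\sqrt T$, we have $\varphi(\theta_j)\ge\varepsilon j/2$. We may therefore absorb $2\ln(j+2)$ into $\tau\varphi(\theta_j)^2$, and $2\ln\ell$ into $\tau\ell$. This gives
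$$(1-2\tau)\varphi(\theta_j)^2\le(1+\tau)\ell+4\ln B+C_1, \tag{7}$$
where $C_1>0$ depends on $\varepsilon$ and $\tau$ but not on $B$.

*Step 3: the level $j$ is close to $\theta$.* Fix $B\ge1$ such that $\varepsilon^2B^2/8>2+4\ln B+C_1$. If $j=J$, the left side of (7) is at least $\varepsilon^2B^2L/8$, while the right side is at most $(2+4\ln B+C_1)L$. Hence $j<J$.

We claim that $\theta_{j+1}<\theta'$. If $j+1$ is a level, this holds by the choice of $j$. If it is not, then $b_{j+1}>b^*$, and so $\theta_{j+1}<-\rho\le\theta'$.

It follows that $0\le\theta_j-\theta\le(1+\zeta\sqrt\ell)/\sqrt T$. The Lipschitz bound and (7) give
$$\varphi(\theta)\le\Big(\sqrt{\frac{1+\tau}{1-2\tau}}+\frac\zeta\varepsilon\Big)\sqrt\ell+O_\varepsilon(1).$$
Since inequality (5) is strict, (6) follows. □

**Corollary 1.** *Take $C\ge e$ and $\theta\in[-\rho,\rho)$. All margins exceed $\theta$ as soon as*
$$T\ge\frac{\ln(1+mI(\theta))+\ln C}{(1-\varepsilon)\,I(\theta)} .$$
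*In particular, for $0<\nu\le\rho$, minimal margin $\rho-\nu$ is reached with $O_\varepsilon(\ln(2+\nu^2m)/\nu^2)$ calls.*

*Proof.* Such a $T$ is at least $1/I(\theta)$. Hence $T/(m+T)\ge1/(1+mI(\theta))$, and $\Phi(\theta)=0$. For the last claim, use $\nu^2/2\le I(\rho-\nu)\le\nu^2/(2\varepsilon)$. □

**The Bound Holds for Log-Odds Margins.** SFBOOST uses the bucket vector $\boldsymbol v[j]=\frac12\ln(n_j^+/n_j^-)$, where $n_j^\pm$ are the class counts in bucket $j$. Use this vector on the hypotheses of $A$, allowing infinite values, and call the result $H'$. Define
$$\mu_{SF}(i)=\frac{y_iH'(x_i)}V,\qquad V=\frac12\ln\frac{1+\rho}{1-\rho}.$$
The normalizer of [NL02] depends on the run. It equals $V$ when all their auxiliary distributions give weight $1/2+\gamma$ to the same class.

**Corollary 2.** *For all $\theta\in[0,\rho]$, we have $\mathbf{Pr}_{LS}[\mu_{SF}(i)\le(1-\varepsilon)\theta T]\le2\Phi(\theta)$.*

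*Proof.* Let $U=e^{2(1-\varepsilon)V\theta T}\ge1$. An example is counted when, within its bucket, its class is at most $U$ times as numerous as the other class. The two classes of a bucket have opposite values of $\mu_A$. So the counted examples with $\mu_A>\theta$ are at most $U$ times as numerous as the examples with $\mu_A<-\theta$. The probability is thus at most $\Phi(\theta)+U\Phi(-\theta)$. Since $I(-\theta)=I(\theta)+2V\theta$, we have $U\Phi(-\theta)\le\Phi(\theta)$. □

The exponent in inequality (8) of [NL02] is $I_0(\theta)=I(0)-V\theta$, and $I(\theta)\ge I_0(\theta)+\theta^2/2$. For small $\gamma$ and $\varepsilon$, the range of margins with exponential decay therefore grows from about $\gamma T$ to about $2\gamma T$.

**SFPRUNE Is Optimal.** As in [Fre95, KY15, GLM19], the lower bound uses random hypotheses.

**Theorem 2.** *For every $\varepsilon\in(0,1/2]$, there is $c>0$ such that the following holds for all $m,T\ge1$ and $0<\rho\le1-\varepsilon$. There are a random sample of size $m$ and a randomized weak learner, always satisfying $\langle D_t,g_t\rangle\ge\rho$, such that for any algorithm making $T$ calls, with probability at least $1/2$:*

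*(a) for all nonzero $\alpha\ge0$ and all $\theta\in[-\rho,\rho]$,*
$$\mathbf{Pr}_{LS}[\mu_\alpha(i)\le\theta]\ge c\,e^{-(1+\varepsilon)TI(\theta)}-\frac T{m+T}; \tag{8}$$

*(b) every symmetric function of a subset of $h_1,\dots,h_T$, and every linear separator over them, has training error at least the right side of (8) at $\theta=0$.*

*Proof.* We take $c\le1/2$, so that only the case $T\le m$ needs proof.

We shall use the following fact twice. Let $S$ be a centered linear combination of independent $\pm1$ variables whose means lie in $[-\rho,\rho]$. Then
$$\mathbf{Pr}[S\ge0]\ge c_1:=\varepsilon/16 . \tag{9}$$
Indeed, each variable has variance at least $\varepsilon$, and its fourth central moment is at most four times its variance. So $\mathbf ES^4\le(4/\varepsilon)(\mathbf ES^2)^2$. Unless $S$ is identically zero, the Cauchy–Schwarz and Hölder inequalities give
$$\mathbf{Pr}[S>0]\ge\frac{(\mathbf E|S|)^2}{4\,\mathbf ES^2}\ge\frac{(\mathbf ES^2)^2}{4\,\mathbf ES^4}\ge c_1.$$

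*The weak learner.* Take $m$ distinct instances with independent uniform labels. On input $D_t$, draw $g_t\in\{-1,1\}^m$ with independent entries of mean $\rho$, conditioned on $\langle D_t,g_t\rangle\ge\rho$. Return $h_t(x_i)=(1+y_ig_t(i))/2$.

By (9), the law of $(y,g_1,\dots,g_T)$ has density at most $c_1^{-T}$ with respect to the law without conditioning. Under the latter, the points $(y_i,g_1(i),\dots,g_T(i))$ are i.i.d. Call their common law $P_\rho$, and define $P_\theta$ likewise with mean $\theta$.

*Uniform convergence.* Consider the following events on one such point: the events $\mu_\alpha\le\theta$, and the error events of the classifiers in (b). There are at most $2^{2T+1}$ symmetric classifiers of subsets, and the other events are determined by halfspaces in dimension $T$. By Sauer's lemma, the growth function of the family satisfies $\Pi(2m)\le(em/T)^{O(T)}$.

The relative deviation bound [AST93] states that, except with probability $4\Pi(2m)e^{-m\Delta/4}$, every event of probability $P$ in the family has empirical frequency at least $P-\sqrt{\Delta P}$. This is at least $(P-\Delta)/2$. Choose
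$$\Delta=O_\varepsilon\Big(\frac Tm\ln\frac{em}T\Big)$$
so that the exceptional probability is at most $c_1^T/2$. With the actual weak learner, it is then at most $1/2$.

*The probabilities of the events.* By (9), $P_\theta[\mu_\alpha\le\theta]\ge c_1$. Under $P_0$, the outputs of the hypotheses are independent of the label, so every error event has probability $1/2\ge c_1$.

Under $P_\theta$, the variable $\ln(dP_\theta/dP_\rho)$ has mean $TI(\theta)$ and variance at most
$$T(\operatorname{artanh}\rho-\operatorname{artanh}\theta)^2\le2TI(\theta)/\varepsilon^2.$$
By Chebyshev's inequality, an event of $P_\theta$-probability at least $c_1$ has $P_\rho$-probability at least
$$\frac{c_1}2\exp\Big(-TI(\theta)-\sqrt{\frac{4TI(\theta)}{c_1\varepsilon^2}}\Big)\ \ge\ q_\theta:=c_2\,e^{-(1+\varepsilon/2)TI(\theta)},$$
where $c_2>0$ depends only on $\varepsilon$.

*Conclusion.* If the right side of (8) is positive, then $T/m\le2c\,e^{-(1+\varepsilon)TI(\theta)}$. Let $a=(1+\varepsilon/2)/(1+\varepsilon)<1$. Since $\Delta=O_\varepsilon((T/m)^a)$, a small enough $c\le c_2/4$ ensures $\Delta\le q_\theta/2$. The frequencies in question are then at least $q_\theta/4$, which proves (a) and (b). □

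By (8), having no margin at most $\theta$ requires
$$(1+\varepsilon)TI(\theta)+\ln(TI(\theta))\ge\ln(c\,mI(\theta)).$$
Combine this with Corollary 1 and let $\varepsilon\to0$. For $\gamma$ bounded away from $1/2$ and $mI(\theta)\to\infty$, the optimal number of calls for minimal margin above $\theta$ is
$$(1+o(1))\,\frac{\ln(mI(\theta))}{I(\theta)} .$$
By part (b), the same value at $\theta=0$ is optimal for fitting the sample with an arbitrary symmetric function or linear separator. Since $I(0)=-\frac12\ln(1-4\gamma^2)$, this gives the formula of the abstract.

## 4 Limits of the Results

The resource counted here is the number of calls to the weak learner. Implementing SFPRUNE requires convex programs, means under a log-concave density, and partial colorings. We have not analyzed its running time, and we report no experiments.

The constants are not optimized. Because of $C$ and the factor $1-\varepsilon$, the binomial bound of [Fre95, Sch01] remains smaller for a single prescribed threshold when $m\to\infty$ with $T$ fixed. Finally, Theorem 2 is vacuous for $T>m$, and we claim no optimality in that range.

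## References

[AGHM23] N. Alon, A. Gonen, E. Hazan, and S. Moran. Boosting simple learners. *TheoretiCS*, 2, 2023.

[AST93] M. Anthony and J. Shawe-Taylor. A result of Vapnik with applications. *Discrete Applied Mathematics*, 47:207–217, 1993.

[Bor74] C. Borell. Convex measures on locally convex spaces. *Arkiv för Matematik*, 12:239–252, 1974.

[Cov91] T. M. Cover. Universal portfolios. *Mathematical Finance*, 1:1–29, 1991.

[Fre95] Y. Freund. Boosting a weak learning algorithm by majority. *Information and Computation*, 121:256–285, 1995.

[FS97] Y. Freund and R. E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *Journal of Computer and System Sciences*, 55:119–139, 1997.

[Gia97] A. Giannopoulos. On some vector balancing problems. *Studia Mathematica*, 122:225–234, 1997.

[GLM19] A. Grønlund, K. G. Larsen, and A. Mathiasen. Optimal minimal margin maximization with boosting. In *ICML*, 2019. arXiv:1901.10789.

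[Grü60] B. Grünbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific Journal of Mathematics*, 10:1257–1261, 1960.

[KvE15] W. M. Koolen and T. van Erven. Second-order quantile methods for experts and combinatorial games. In *COLT*, 2015.

[KY15] P. Klein and N. E. Young. On the number of iterations for Dantzig–Wolfe optimization and packing-covering approximation algorithms. *SIAM Journal on Computing*, 44:1154–1172, 2015.

[LS14] H. Luo and R. E. Schapire. A drifting-games analysis for online learning and applications to boosting. In *NIPS*, 2014. arXiv:1406.1856.

[LSV86] L. Lovász, J. Spencer, and K. Vesztergombi. Discrepancy of set-systems and matrices. *European Journal of Combinatorics*, 7:151–160, 1986.

[NL02] R. Nock and P. Lefaucheur. A robust boosting algorithm. In *ECML*, LNAI 2430, pages 319–331, 2002.

[Roy14] T. Royen. A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions. *Far East Journal of Theoretical Statistics*, 48:139–145, 2014.

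[RW05] G. Rätsch and M. K. Warmuth. Efficient margin maximizing with boosting. *Journal of Machine Learning Research*, 6:2131–2152, 2005.

[Sch90] R. E. Schapire. The strength of weak learnability. *Machine Learning*, 5:197–227, 1990.

[Sch01] R. E. Schapire. Drifting games. *Machine Learning*, 43:265–291, 2001.

[SFBL98] R. E. Schapire, Y. Freund, P. Bartlett, and W. S. Lee. Boosting the margin: a new explanation for the effectiveness of voting methods. *Annals of Statistics*, 26:1651–1686, 1998.

[Spe85] J. Spencer. Six standard deviations suffice. *Transactions of the AMS*, 289:679–706, 1985.

[Vit96] R. A. Vitale. The Wills functional and Gaussian processes. *Annals of Probability*, 24:2172–2178, 1996.

[WLR06] M. K. Warmuth, J. Liao, and G. Rätsch. Totally corrective boosting algorithms that maximize the margin. In *ICML*, 2006.
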